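# Derivative-free methods for nonlinear programming with unknown descent fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A descent field assigns to each point a vector of norm at most one along which the objective function decreases at unit rate, with a margin $\delta$ in position and direction. Suppose that an unknown member of a given finite family $\Theta$ is a descent field on a range of values of length $T$, and that a ball of radius $\delta$ in the initial level set is known. We prove that a randomized method crosses this range with $O(n^3\log^3(nT/\delta)\log(2|\Theta|))$ exact function evaluations. The function may be nonconvex, discontinuous and infinite outside a hidden feasible set. Linear dependence on $\log|\Theta|$ is necessary, up to factors polynomial in $n$. The internal work of this method may be exponential. For polynomial fields of fixed degree and bounded coefficients, a second method runs in time polynomial in $n$, $T$ and $\log(1/\delta)$. Through the Augmented Lagrangian, we obtain global $\varepsilon$-solutions of Lipschitz programs that are convex up to an unknown regular polynomial change of variables of fixed degree. Under a Slater condition on the lower-level constraints, the number of evaluations is polynomial in $n$ and $\log(1/\varepsilon)$.

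**Mathematical subject classification:** 90C30, 90C56, 90C60.

**Key words:** nonlinear programming, derivative-free optimization, Augmented Lagrangian, evaluation complexity, invexity, hidden convexity.

## 1 Introduction

Models built on simulations often deliver function values and nothing else. Sometimes they only report that a point is not acceptable. In this paper we ask when such information is enough to solve a nonconvex problem globally, at a cost that is polynomial in the dimension and in the number of digits required.

We consider problems of the form

$$\text{Minimize } f(x) \text{ subject to } h(x)=0,\ g(x)\le 0,\ x\in\Omega, \tag{1}$$

where the lower-level set $\Omega=\{x\in\mathbb R^n \mid \underline g(x)\le 0\}$ is known only through a membership test. The functions $f,h,g$ may be evaluated only on $\Omega$. For $\rho>0$ and multipliers $\lambda$ and $\mu\ge0$, the Augmented Lagrangian is

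$$L_\rho(x,\lambda,\mu)=f(x)+\frac\rho2\Big(\|h(x)+\lambda/\rho\|^2+\|(g(x)+\mu/\rho)_+\|^2\Big). \tag{2}$$

Diniz-Ehrhardt, Martínez and Pedroso [8] showed that the method of [1] keeps its KKT convergence theory when the subproblems are solved without derivatives of $f,h,g$. Their proofs use Lipschitz gradients. They conjectured that the practical success of the method does not rest on smoothness, and they pointed to its tendency to reach global minimizers. The global theory of [4] indeed needs only continuity. However, it presupposes global solutions of the subproblems, which in general cost exponentially many evaluations.

Some structure is therefore necessary. A natural requirement is the absence of spurious stationary points. For differentiable problems with inequality constraints, this is equivalent to a form of *invexity* [15, 20], that is, to the existence of a vector field that improves the objective function and respects the constraints. We use the following derivative-free version of this idea.

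Let $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ and $0<\delta\le1$. We call $d$ a *$\delta$-descent vector* of $F$ at $x$ if

$$F(y+tv)\le F(y)-t\quad\text{whenever } t\ge0,\ \|v-d\|\le\delta \text{ and } y,\,y+tv\in B(x,\delta). \tag{3}$$

A *descent field* provides such a vector at every point whose value lies in a given range. The unit rate is a normalization of $F$, and $\delta$ may be exponentially small. Where $F$ jumps to $+\infty$, (3) is a quantitative form of the hypertangent condition used with the extreme barrier [2].

The mere existence of a descent field does not make a problem tractable. We show that it is enough for some descent field to have a short description. The function itself needs no such description, and the field need not be known.

- If a descent field belongs to a given finite family $\Theta$, and an interior starting point is known, then $O(n^3\log^3(nT/\delta)\log(2|\Theta|))$ evaluations suffice to cross a range of values of length $T$ (Theorem 1). Neither the function nor the fields need be continuous.
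- For polynomial fields of fixed degree and bounded coefficients on the unit ball, the total arithmetic work is polynomial in $n$, $T$ and $\log(1/\delta)$ (Theorem 2).
- For Lipschitz invex programs whose field is of one of these kinds, the subproblems (2) are solved to the accuracy needed for global optimality, at a cost polylogarithmic in $\rho$ and in the Lipschitz constants (Theorem 3). This covers programs made convex by an unknown regular polynomial change of variables, including nonlinear equality constraints (Corollary 1).
- There are families for which every method needs $\log_2|\Theta|/n$ evaluations (Theorem 4).

Bounds polynomial in $n$ and $\log(1/\varepsilon)$ are classical for convex functions [14]. Lee and Valiant [18] obtained them for star-convex functions, using function values. Rusciano [22] obtained them for geodesically convex functions on a known manifold, using subgradients. In these cases the descent field is known up to the position of the minimizer.

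For nonsmooth problems with hidden convexity, the bounds of [9, 10] are polynomial in $1/\varepsilon$ and use subgradients, although they need no model of the change of variables. The methods for invex programs in [3] assume that the invexity kernel is available. For general Lipschitz problems, descent vectors go back to Goldstein [13], and the methods of [6, 7, 17] reach approximate stationarity at a cost polynomial in the inverse tolerances. We know of no earlier polylogarithmic bound that allows an arbitrary family of unknown curved descent trajectories.

The closest work is [18], from which we take the idea of examining a blurred function at all scales. Its theorem needs no margin such as (3), so it is not contained in ours. We also use the one-point gradient formula [11], multiplicative weights [19], and the radial isotropic position of Tyler and Forster [12, 23], which was applied to query problems in [16]. Cutting planes have been used to find a single descent vector [7] and to learn Lyapunov functions of known systems [21].

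Section 2 contains four lemmas. Section 3 treats arbitrary families of fields and Section 4 treats polynomial fields. General constraints are addressed in Section 5, and the lower bound is proved in Section 6. Section 7 discusses the limits of the results.

**Notation**

- $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $B(x,\delta)$ is a closed ball.
- $y_+$ is the componentwise positive part of $y$.
- $\mathbb E$ and $\mathbb P$ denote expectation and probability.
- Points of $\mathbb R\times\mathbb R^n$ are written $w=(t,y)$.

## 2 Preliminary results

Let $\{V_\theta\}$ be a known family of Borel maps from $\mathbb R^n$ to $\mathbb R^n$. Sections 2–4 rely on the following hypothesis.

**Assumption A.** *The function $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is Borel. We know $\delta\in(0,1]$, $T\ge1$, $F_0$ and $x^0$ such that $F\le F_0$ on $B(x^0,\delta)$. There exist an index $\theta^*$ and a level $F_*\ge F_0-T$, both possibly unknown, such that $V_{\theta^*}(x)$ is a $\delta$-descent vector of norm at most one at every point of*

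$$\mathcal B=\{x \mid F_*<F(x)\le F_0\}.$$

An algorithm *succeeds* when it evaluates a point with $F\le F_*$. Our algorithms return the best point evaluated.

Define $\Psi(t,y)=0$ if $F(y)\le F_0-t$, and $\Psi(t,y)=1$ otherwise. By (3), if $x\in\mathcal B$ and $\|v-V_{\theta^*}(x)\|\le\delta$, then

$$\Psi \text{ is nonincreasing in the direction } (1,v) \text{ on } \mathbb R\times B(x,\delta). \tag{4}$$

We call $w$ *$r$-clear* if $\Psi$ is constant on the open ball with center $w$ and radius $r$. Lemma 1 says that a random point is usually clear. Lemmas 2 and 3 replace the sign of a directional derivative and the Mean Value Theorem.

**Lemma 1.** *Suppose that Assumption* A *holds, $\operatorname{dist}(\bar y,\mathcal B)<\delta/2$, $R\le\delta/8$ and $r\le\delta^2/16$. Fix $t$ and let $y$ be uniform on $B(\bar y,R)$. Then $(t,y)$ fails to be $r$-clear with probability at most $2nr/(\delta R)$.*

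*Proof.* Take $x\in\mathcal B$ with $\|x-\bar y\|<\delta/2$. Put $d=V_{\theta^*}(x)$ and $s=2r/\delta$. Let $Y$ be the set of $y$ such that $\Psi$ vanishes somewhere in the open $r$-ball around $(t,y)$. Let $Y'\subset Y$ be the set of $y$ such that $\Psi$ vanishes on that whole ball.

Let $y\in Y\cap B(\bar y,R)$, and take $(t_1,y_1)$ within distance $r$ of $(t,y)$ with $\Psi(t_1,y_1)=0$. If $(t_2,y_2)$ is within distance $r$ of $(t,y+sd)$, then $y_2=y_1+sv$ with $\|v-d\|\le\delta$. Both $y_1$ and $y_2$ lie in $B(x,\delta)$. Since $s\ge2r$,

$$F(y_2)\le F(y_1)-s\le F_0-t_1-s\le F_0-t_2 .$$

Hence $y+sd\in Y'$. The laws of $y$ and $y+sd$ differ by at most $ns/R$ in total variation, so $\mathbb P(y\in Y)\le\mathbb P(y\in Y')+ns/R$. The points that are not clear are those of $Y\setminus Y'$. □

**Lemma 2.** *Let $\psi$ be bounded, Borel and nonincreasing in the direction $v$ on $B(X,\sigma)\subset\mathbb R^N$. If $\xi$ is uniform on the unit sphere, then $\mathbb E[\psi(X+\sigma\xi)\,\xi^Tv]\le0$.*

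*Proof.* Let $\xi'$ be the reflection of $\xi$ in $v^\perp$. The expectation equals $\frac12\mathbb E[(\psi(X+\sigma\xi)-\psi(X+\sigma\xi'))\,\xi^Tv]$. The integrand is nonpositive, because $\xi-\xi'$ is a multiple of $v$ with the sign of $\xi^Tv$. □

Given $N\ge2$, $c\in\mathbb R^N$ and $r\in(0,1/2]$, put

$$K=\ln\Big(1+\frac1{2r}\Big),\qquad \beta=\frac1{4N^2K},\qquad \sigma(s)=\frac{r+\min\{s,1-s\}}{2N}. \tag{5}$$

Draw independently $s\in[0,1]$ with density $1/(4NK\sigma(s))$, $\zeta$ uniform on the unit ball, and $\xi$ uniform on the unit sphere. Define

$$X=sc\pm\sigma(s)\zeta,\qquad Z=X+\sigma(s)\xi, \tag{6}$$

with the plus sign if $s<1/2$ and the minus sign otherwise. Note that $B(X,\sigma(s))\subset B(sc,1/N)$.

**Lemma 3.** *For every bounded Borel function $\psi$,*

$$\mathbb E\big[\psi(Z)\,\xi^T(c+\zeta/N)\big]=\beta\,\big(U(1)-U(0)\big),$$

*where $U(0)$ and $U(1)$ are averages of $\psi$ with respect to probability measures on $B(0,r/N)$ and $B(c,r/N)$, respectively.*

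*Proof.* Let $\zeta'$ be an independent copy of $\zeta$ and, for fixed $s$, put $U(s)=\mathbb E\,\psi(sc+\sigma(s)(\zeta+\zeta'))$. Both sides of the identity are integrals of $\psi$ against finite signed measures, so it suffices to consider smooth $\psi$.

Since $\zeta$ and $\zeta'$ are exchangeable and $2\sigma'=\pm1/N$,

$$U'(s)=\mathbb E\big[\nabla\psi(sc+\sigma\zeta+\sigma\zeta')^T(c\pm\zeta/N)\big].$$

The divergence theorem gives $\mathbb E\,\nabla\psi(x+\sigma\zeta')=(N/\sigma)\,\mathbb E[\psi(x+\sigma\xi)\xi]$. Replacing $\zeta$ by $\pm\zeta$, we obtain

$$U'(s)=\frac N{\sigma(s)}\,\mathbb E\big[\psi(Z)\,\xi^T(c+\zeta/N)\mid s\big].$$

Integration over $[0,1]$ completes the proof. □

The last lemma is a special case of known results [12, 23]. We include its short proof.

**Lemma 4.** *Let $N=n+1$ and $v=(1,d+\delta u/2)$, where $d$ is a random vector with $\|d\|\le1$ and $u$ is independent and uniform on the unit ball of $\mathbb R^n$. There is an invertible matrix $P$ such that $\hat v=Pv/\|Pv\|$ satisfies $\mathbb E[\hat v\hat v^T]=I/N$.*

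*Proof.* Let $a=(a_0,a')$ be a unit vector. If $\|a'\|\le1/4$, then $|a^Tv|\ge1/2$. Otherwise $a^Tv$ has a density bounded in terms of $n$ and $\delta$. So $\mathbb E\ln|a^Tv|\ge-C$, with $C$ independent of $a$.

Taking for $a$ a leading right singular vector of $P$ gives $\mathbb E\ln\|Pv\|\ge\ln\|P\|-C$. Hence $\mathbb E\ln\|Pv\|$ attains its minimum on $\{\det P=1\}$. Differentiating along $e^{sH}P$ at a minimizer, we get $\mathbb E[\hat v^TH\hat v]=0$ for every $H$ with zero trace. Thus $\mathbb E[\hat v\hat v^T]$ is a multiple of $I$, and its trace is one. □

## 3 Derivative-free method for arbitrary families of fields

In this section $\theta$ ranges over a finite or countable set $\Theta$, and $\|V_\theta\|\le1$ everywhere.

The method keeps a probability distribution on $\Theta$. It follows an average of the fields along a very long path, without evaluating $F$. Bisection locates a step at which the path fails to descend, and a single evaluation near that step updates the distribution.

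**Algorithm 1 (Derivative-free descent for an arbitrary family of fields)**

Let $\pi^0$ be a probability distribution on $\Theta$ with positive weights. Set

$$N=n+1,\quad \tau=\frac\delta8,\quad M=\Big\lceil \frac T\tau\Big\rceil+1,\quad r=\frac{\delta^4}{1280\,nT},\quad \eta=\frac1{256NK},$$

with $K$ given by (5).

**Step 1.** *Initialization.* Evaluate $F(x^0)$ and set $\pi\leftarrow\pi^0$.

**Step 2.** *Build a path.* Put $w_0=(-\tau,x^0)$. For $j=0,\dots,M-1$, given $w_j=(t_j,y_j)$, proceed as follows.

- Apply Lemma 4 to $d=V_\theta(y_j)$, with $\theta$ distributed according to $\pi$. This gives a matrix $P_j$, chosen measurably, and unit vectors $\hat v_j(\theta,u)$. Put $c_j=\mathbb E\hat v_j$.
- Draw $b_j$ uniformly from the unit ball and define $S_j(t,y)=(t,\,y+t\delta b_j/2)$.
- Let $A_j$ be the positive multiple of $S_jP_j^{-1}$ for which the first coordinate of $A_jc_j$ equals $\tau$. Put $w_{j+1}=w_j+A_jc_j$.

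**Step 3.** *Find an exit.* If $\Psi(w_M)=0$, stop. Otherwise find, by bisection on the indices, $j$ such that $\Psi(w_j)=0$ and $\Psi(w_{j+1})=1$.

**Step 4.** *Evaluate one point.* Draw $s,\zeta,\xi$ and form $Z$ as in (6), with $c=c_j$. For all $\theta$, compute

$$\ell_\theta=\Psi(w_j+A_jZ)\ \mathbb E_u\big[(1+\zeta^T\hat v_j(\theta,u))\ \xi^T\hat v_j(\theta,u)\big]. \tag{7}$$

**Step 5.** *Update the weights.* With $\bar\ell=\sum_\theta\pi_\theta\ell_\theta$, set

$$\pi_\theta\leftarrow\pi_\theta\,\frac{1-\eta\ell_\theta}{1-\eta\bar\ell}$$

and go to Step 2.

Since $|\ell_\theta|\le2$ and $\eta\le1/4$, the weights remain positive. Each iteration uses at most $\lceil\log_2M\rceil+2$ evaluations of $F$.

**Theorem 1.** *Under Assumption* A, *the probability that Algorithm* 1 *has not succeeded after $k$ iterations is at most*

$$\frac1{\pi^0_{\theta^*}}\exp\Big(-\frac k{4096\,N^3K^2}\Big).$$

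*Consequently, for $0<\alpha\le1/2$, it succeeds with probability at least $1-\alpha$ within*

$$O\Big(n^3\log^3\frac{2nT}\delta\ \log\frac1{\alpha\,\pi^0_{\theta^*}}\Big)$$

*evaluations. The implied constant is absolute.*

*Proof.* Fix an iteration and condition on the previous ones. By construction,

$$A_j\hat v_j(\theta,u)=\omega\,\big(1,\ V_\theta(y_j)+\delta(u+b_j)/2\big), \tag{8}$$

where $\omega=\omega(\theta,u)>0$ and $\mathbb E\omega=\tau$. Hence $\mathbb E\|A_j\hat v_j\|\le3\tau$. Lemma 4 gives $A_jz=N\,\mathbb E[(z^T\hat v_j)A_j\hat v_j]$ for every $z$, so

$$\|A_jc_j\|\le3\tau,\qquad\|A_j\|\le3N\tau. \tag{9}$$

By (8), given the earlier nodes, $y_{j+1}$ is uniform on a ball of radius $R=\tau\delta/2$ whose center $\bar y_{j+1}$ is within $3\tau/2$ of $y_j$. Call the path *good* if $w_j$ is $r$-clear for every $j\ge1$ with $\operatorname{dist}(\bar y_j,\mathcal B)<\delta/2$. Since $M\le10T/\delta$, Lemma 1 shows that the path fails to be good with probability at most

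$$M\,\frac{2nr}{\delta R}\le\frac{320\,nTr}{\delta^4}=\frac14. \tag{10}$$

The node $w_0$ is always $r$-clear and $\Psi(w_0)=0$, because $r\le\tau$ and $F\le F_0$ on $B(x^0,\delta)$.

If the algorithm stops at Step 3, then $F(y_M)\le F_0-T\le F_*$ and it has succeeded. Now condition also on the path, and suppose that there is no success by the end of Step 3. Then the exit node satisfies $y_j\in\mathcal B$. Put $\psi(z)=\Psi(w_j+A_jz)$.

We first estimate the loss $\ell_*=\ell_{\theta^*}$ of the true field. By (9), $A_j$ maps $B(X,\sigma(s))$ into the ball of radius $6\tau<\delta$ around the origin. By (4) and (8), $\psi$ is nonincreasing on $B(X,\sigma(s))$ in the direction $\hat v_j(\theta^*,u)$, for every $u$. The factor $1+\zeta^T\hat v_j$ is nonnegative and does not depend on $\xi$. Applying Lemma 2 for fixed $s,\zeta,u$, we obtain

$$\mathbb E\,\ell_*\le0. \tag{11}$$

Next we estimate the average loss. By Lemma 4,

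$$\bar\ell=\psi(Z)\,\xi^T(c_j+\zeta/N).$$

Lemma 3 gives $\mathbb E\bar\ell=\beta(U(1)-U(0))\ge-\beta$. If the path is good, then $w_j$ and $w_{j+1}$ are $r$-clear, because $y_j\in\mathcal B$. Since $\|A_j\|r/N<r$, we then have $U(0)=0$ and $U(1)=1$. Thus

$$\mathbb E\,\bar\ell=\beta\quad\text{if the path is good.} \tag{12}$$

Step 5 multiplies $1/\pi_{\theta^*}$ by

$$\frac{1-\eta\bar\ell}{1-\eta\ell_*}=1+\eta(\ell_*-\bar\ell)+\frac{\eta^2\ell_*(\ell_*-\bar\ell)}{1-\eta\ell_*}. \tag{13}$$

For a unit vector $\hat v$ we have $\mathbb E(\xi^T\hat v)^2=1/N$. By Jensen's inequality, $\mathbb E\ell_*^2\le4/N$ and $\mathbb E\bar\ell^2\le4/N$. So the last term of (13) has expectation at most $16\eta^2/N$. By (11) and (12), the expectation of (13) is at most $1-\eta\beta+16\eta^2/N$ on a good path, and at most $1+\eta\beta+16\eta^2/N$ on any path.

Let $W_k=0$ if the algorithm has succeeded within $k$ iterations. Otherwise let $W_k$ be the value of $1/\pi_{\theta^*}$ after $k$ iterations. A success replaces the factor (13) by zero, so the two bounds above remain valid in that case. Averaging over the path and using (10),

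$$\mathbb EW_{k+1}\le\Big(1-\frac{\eta\beta}2+\frac{16\eta^2}N\Big)\mathbb EW_k=\Big(1-\frac1{4096N^3K^2}\Big)\mathbb EW_k .$$

Since $W_0\le1/\pi^0_{\theta^*}$ and $W_k\ge1$ in the absence of success, the first assertion follows. The second follows because $K$ and $\log M$ are $O(\log(2nT/\delta))$. □

For a finite family with uniform weights, $\log(1/\pi^0_{\theta^*})=\log|\Theta|$. If the fields are encoded by a prefix code and weighted accordingly, this term is at most the length of the shortest code word that describes a descent field of $F$.

## 4 Derivative-free method for polynomial fields

Algorithm 1 saves evaluations, but it may handle exponentially many nodes and weights. We now remove this cost for polynomial fields.

Fix a degree $q$ and let $D=n\binom{n+q}{q}$. For $\theta\in\mathbb R^D$, let $V_\theta$ be the polynomial field of degree at most $q$ whose monomial coefficients are the entries of $\theta$. On the unit ball, $\|V_\theta\|\le\|\theta\|_1\le\sqrt D\|\theta\|$. We count operations on real numbers, including elementary functions and uniform random draws.

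**Algorithm 2 (Derivative-free descent for polynomial fields)**

Set $N=D+1$ and $J=\lfloor8D(D+2)\ln(4\sqrt D/\delta)\rfloor+1$. The parameters $\tau$, $r$ and the sample size $\nu$ are specified in the proof of Theorem 2. The algorithm maintains an ellipsoid $E=\{\bar\theta+Qz \mid \|z\|\le1\}$.

**Step 1.** *Initialization.* Evaluate $F(x^0)$, set $\bar\theta=0$ and $Q=2I$, and perform Steps 2–5 $J$ times.

**Step 2.** *Define a path.* If $\|\bar\theta\|>2$, put $a=Q^T\bar\theta/\|Q^T\bar\theta\|$ and go to Step 5.

Otherwise let $\bar y_j$ approximate, within $\tau\delta/32$, the solution at time $j\tau$ of $y'=V_{\bar\theta}(y)$, $y(0)=x^0$. Put $w_j=((j-1)\tau,y_j)$, where $y_0=x^0$ and the other $y_j$ are independent and uniform on $B(\bar y_j,\tau\delta/16)$. The last index is $M=\lceil T/\tau\rceil+1$, unless the integration is stopped earlier at a node with $\|\bar y_M\|\ge3/2$. Nodes are computed only on request.

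**Step 3.** *Find an exit.* Proceed as in Step 3 of Algorithm 1.

**Step 4.** *Compute a cut.* For $(t,z)\in\mathbb R\times\mathbb R^D$, define

$$\psi(t,z)=\Psi\Big(w_j+t(w_{j+1}-w_j)+\big(0,\tfrac\tau2V_{Qz}(y_j)\big)\Big).$$

With $c=(1,0)$, draw $\nu$ pairs $(s,\zeta)$ as in (6). For each pair, estimate $G=\mathbb E_\xi[\psi(Z)\xi]$ by an average $\hat G$ of $\nu$ samples, and put $v=c+\zeta/N$. Keep the pair with the largest $\hat G^Tv$. Write $\hat G=(\hat G_0,\hat G')$ and put $a=\hat G'/\|\hat G'\|$, or any unit vector if $\hat G'=0$.

**Step 5.** *Update the ellipsoid.* Replace $E$ by the set of points $\bar\theta+Qz$ such that

$$\|z\|^2+\frac1{D+2}\,(a^Tz+1)\Big(a^Tz-\frac1{2D}\Big)\le1. \tag{14}$$

**Theorem 2.** *Suppose that Assumption* A *holds with $\|\theta^*\|_1\le1$, and that $F=+\infty$ outside the unit ball. For fixed $q$ and $0<\alpha\le1/2$, Algorithm* 2 *succeeds with probability at least $1-\alpha$. Its numbers of evaluations and operations are polynomial in $n$, $T$, $\log(1/\delta)$ and $\log(1/\alpha)$.*

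*Proof.* Step 5 is a shallow cut in the sense of [14]. The set (14) contains $\{z \mid \|z\|\le1,\ a^Tz\le1/(2D)\}$. Put $\gamma=1/(D+2)$. Completing the square shows that the semiaxes of (14) are at most $2$, and that the square of its volume relative to the unit ball is at most

$$\frac{(1+\gamma/(2D)+\gamma^2/4)^D}{1+\gamma}\le e^{-\gamma/4}.$$

Let $\Theta^*=B(\theta^*,\delta/(2\sqrt D))$, which lies in the initial ellipsoid. After $J$ cuts, $E$ has smaller volume than $\Theta^*$. So it suffices to prove the following claim: if $\Theta^*\subset E$ then, except with probability $\alpha/J$, the iteration either ends with a success or preserves this inclusion. The claim is clear when $\|\bar\theta\|>2$.

For $\|\bar\theta\|\le2$, the field $V_{\bar\theta}$ and its derivative are bounded by a polynomial in $n$ on the complex ball of radius $3$. Hence the Taylor series of the solution converges geometrically on time intervals of inverse polynomial length. We integrate over such intervals, short enough that the solution moves by at most $1/4$ in each, and stop at the first endpoint with norm at least $3/2$. Errors grow by a factor at most exponential in a polynomial of $n$ and $T$. Thus any $\bar y_j$ costs a number of operations polynomial in $n$, $T$ and $\log(1/(\tau\delta))$; see also [5]. If the integration stops early, then $\Psi(w_M)=1$. So stopping at Step 3 is again a success.

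We have $\|Q\|\le2^{J+1}$ throughout. Choose $\tau$, with $\log(1/\tau)$ polynomially bounded, such that $\tau\sqrt D\,(4+2^{J+1})\le\delta/4$ and

$$w_{j+1}-w_j=\tau\,(1,V_{\bar\theta}(y_j)+e_j),\qquad\|e_j\|\le\delta/2. \tag{15}$$

This is possible because approximation and perturbation contribute at most $3\delta/16$ to $\|e_j\|$, and the remainder is at most $\tau$ times a polynomial in $n$.

By Lemma 1 and a union bound, we may choose $r\le\tau$, with $\log(1/r)$ polynomially bounded, so that all nodes with $\operatorname{dist}(\bar y_j,\mathcal B)<\delta/2$ are $r$-clear except with probability $\alpha/(2J)$. Suppose that they are, and that there is no success by the end of Step 3. Then $y_j\in\mathcal B$, and $w_j$ and $w_{j+1}$ are $r$-clear. By the choice of $\tau$, the balls $B(X,\sigma(s))$ correspond to points of $\mathbb R\times B(y_j,\delta)$, and Lemma 3 applies with $U(0)=0$ and $U(1)=1$.

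Consequently $\mathbb E[G^Tv]=\beta$. Since $G^Tv\le2$, we have $G^Tv\ge\beta/2$ with probability at least $\beta/4$. By Hoeffding's inequality, a polynomial sample size $\nu$ ensures, except with probability $\alpha/(2J)$, that such a pair is drawn and that $\|\hat G-G\|\le\beta/20$ for all pairs. Write $v=(v_0,v')$, so that $0<v_0\le2$. The pair that is kept satisfies

$$\hat G^Tv/v_0\ge\beta/5. \tag{16}$$

Let $\theta=\bar\theta+Qz\in\Theta^*$, so that $\|z\|\le1$. By (15), the direction $(1,2z)$ in the argument of $\psi$ corresponds to the direction $(1,V_\theta(y_j)+e_j)$ in the argument of $\Psi$. Moreover, $\|V_\theta(y_j)+e_j-V_{\theta^*}(y_j)\|\le\delta$. By (4) and Lemma 2, $G^T(1,2z)\le0$. Hence $\hat G^T(1,2z)\le\sqrt5\,\beta/20<\beta/5$.

Subtracting (16) gives $(\hat G')^T(2z-v'/v_0)<0$. Therefore $\hat G'\ne0$ and

$$a^Tz\le\frac{\|v'\|}{2v_0}\le\frac1{2D}.$$

So $\Theta^*$ is preserved, which proves the claim. □

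## 5 Problems with general constraints

We return to problem (1). The next hypothesis is a Lipschitz form of invexity [15]. Its constant $\Lambda$ will enter the bounds only through its logarithm.

**Assumption B.** *We know $\Lambda\ge2$ and $x^0$ such that $B(x^0,1/\Lambda)\subset\Omega\subset B(0,1)$. There exist a field $V$ and a number $\hat f\in[-\Lambda,\Lambda]$ such that, on each ball $B(x,1/\Lambda)$ with $x\in\Omega$, the maps $f,h,g,\underline g,V$ are bounded by $\Lambda$, are $\Lambda$-Lipschitz, and satisfy almost everywhere, for all $i$,*

$$\nabla f^TV\le\hat f-f,\quad \nabla h_i^TV=-h_i,\quad \nabla g_i^TV\le-g_i,\quad \nabla\underline g_i^TV\le-\underline g_i-1/\Lambda. \tag{17}$$

For a convex program, (17) holds with $V(x)=\hat x-x$ and $\hat f=f(\hat x)$, for any feasible $\hat x$ with $\underline g(\hat x)\le-1/\Lambda$.

**Theorem 3.** *Suppose that Assumption* B *holds. Let $\rho\ge1$, $\mu\ge0$, $\|\lambda\|,\|\mu\|\le\Lambda$ and $\varepsilon,\alpha\in(0,1/2]$. In each of the following cases, with probability at least $1-\alpha$, one finds $x\in\Omega$ such that*

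$$L_\rho(x,\lambda,\mu)\le\hat f+\frac{\|\lambda\|^2+\|\mu\|^2}{2\rho}+2\varepsilon. \tag{18}$$

1. *Suppose that the family used in Algorithm* 1 *contains a field $V_{\theta^*}$ within distance $\varepsilon/(80\rho\Lambda^4)$ of $V/\Lambda$ on $\Omega$. Then the number of evaluations and membership tests is*
$$O\Big(n^3\log^3\frac{n\Lambda\rho}\varepsilon\ \log\frac1{\alpha\pi^0_{\theta^*}}\Big).$$
2. *Suppose that $V$ is a polynomial field of fixed degree, and that the absolute values of its coefficients sum to at most a known $\Gamma\ge1$. Then the numbers of membership tests, evaluations of $L_\rho$ and operations are polynomial in $n$, $\Gamma$ and $\log(\Lambda\rho/(\varepsilon\alpha))$.*

*In particular, the choice $\lambda=0$, $\mu=0$, $\rho=6\Lambda/\varepsilon^2$ yields $x\in\Omega$ with*

$$f(x)\le\hat f+2\varepsilon,\qquad\|h(x)\|^2+\|g(x)_+\|^2\le\varepsilon^2. \tag{19}$$

*Proof.* Write $L=L_\rho(\cdot,\lambda,\mu)=f+\Pi(h,g)$, where $\Pi$ is convex, continuously differentiable and nondecreasing in $g$. Put $\hat L=\hat f+\Pi(0,0)$, so that (18) reads $L(x)\le\hat L+2\varepsilon$. By (17) and convexity, almost everywhere,

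$$\nabla L^TV\le\hat f-f-\nabla\Pi(h,g)^T(h,g)\le\hat L-L .$$

On the balls of Assumption B, $L$ is bounded by $\Lambda'=5\rho\Lambda^2$ and is $\Lambda'$-Lipschitz.

Put $\kappa=\varepsilon/(40\rho\Lambda^3)$. Let $z\ge\hat L$, let $x\in\Omega$ satisfy $L(x)>z+\varepsilon$, and let $\|v-V(x)\|\le\kappa$. On $B(x,\kappa)$ we have $L-z\ge\varepsilon/2$ and $\|v-V\|\le2\Lambda\kappa$. Since $2\Lambda\Lambda'\kappa=\varepsilon/4$ and $2\Lambda^2\kappa\le1/\Lambda$, almost everywhere on this ball,

$$\nabla L^Tv\le-\frac{L-z}2\le-\frac\varepsilon4,\qquad \nabla\underline g_i^Tv\le-\underline g_i. \tag{20}$$

By Fubini's theorem, these inequalities may be integrated along almost every segment of the ball parallel to $v$. By continuity, the integrated inequalities hold on all such segments. In particular $e^t\underline g_i(y+tv)$ is nonincreasing, so a segment that starts in $\Omega$ stays in $\Omega$.

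In the first case, define $F=(4\Lambda/\varepsilon)L$ on $\Omega$ and $F=+\infty$ elsewhere. By (20) with $z=\hat L$, the vector $V(x)/\Lambda$ is a $(\kappa/\Lambda)$-descent vector whenever $x\in\Omega$ and $L(x)>\hat L+\varepsilon$. So $V_{\theta^*}$ satisfies Assumption A with

$$\delta=\frac\kappa{2\Lambda},\qquad F_0=\frac{4\Lambda\Lambda'}\varepsilon,\qquad F_*=\frac{4\Lambda}\varepsilon(\hat L+\varepsilon),\qquad T=2F_0,$$

and Theorem 1 applies.

In the second case, for a trial value $z\in[-\Lambda',\Lambda']$, define $F=2\Gamma\ln\max\{L-z,\varepsilon/2\}$ on $\Omega$ and $F=+\infty$ elsewhere. If $z\ge\hat L$, then (20) shows that $V/\Gamma$ satisfies Assumption A with

$$\delta=\kappa/\Gamma,\qquad F_0=2\Gamma\ln(2\Lambda'),\qquad F_*=2\Gamma\ln\varepsilon,\qquad T=F_0-F_* .$$

Algorithm 2 then finds a point with $L\le z+\varepsilon$. We bisect on $z$, lowering the upper end when such a point is found and raising the lower end otherwise. The failure probability $\alpha$ is divided among the $O(\log(\Lambda'/\varepsilon))$ runs. Unless a run with $z\ge\hat L$ fails, the lower end never exceeds $\hat L$. When the interval has length at most $\varepsilon$, we have (18).

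Finally, for $\lambda=0$ and $\mu=0$, (18) implies $f(x)\le\hat f+2\varepsilon$ and $\frac\rho2(\|h(x)\|^2+\|g(x)_+\|^2)\le3\Lambda$. This gives (19). □

In the following application, neither the change of variables nor the convex functions are known to the method. The convex functions need not belong to any parametric family.

**Corollary 1.** *Let $\Omega$, $x^0$ and $f,h,g,\underline g$ satisfy the inclusions and the bounds of Assumption* B. *Suppose that*

$$f=\tilde f\circ\Phi,\quad h=\tilde h\circ\Phi,\quad g=\tilde g\circ\Phi,\quad \underline g=\underline{\tilde g}\circ\Phi,$$

*where $\tilde h$ is affine and $\tilde f$, $\tilde g_i$, $\underline{\tilde g}_i$ are finite convex functions on $\mathbb R^{n'}$, $n'\le n$. Suppose also that:*

- *$\Phi$ is a polynomial map of fixed degree $q$, with coefficients bounded by $\Lambda$;*
- *the $n'$ singular values of its Jacobian $\Phi'$ are at least $1/\Lambda$ on $\Omega+B(0,1/\Lambda)$;*
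- *some feasible point $\bar x$ of* (1) *satisfies $\underline g(\bar x)\le-1/\Lambda$.*

*Let $f^*$ be the global minimum of* (1), *$D=n\binom{n+q}q$ and $\varepsilon,\alpha\in(0,1/2]$. With probability at least $1-\alpha$, using*

$$O\Big(n^3D\log^4\frac{n\Lambda}{\varepsilon\alpha}\Big)$$

*evaluations and membership tests, one finds $x\in\Omega$ with $f(x)\le f^*+3\varepsilon$ and $\|h(x)\|^2+\|g(x)_+\|^2\le\varepsilon^2$.*

*Proof.* Let $x^*$ be a global minimizer. Put $t=\varepsilon/(2\Lambda)$ and $\hat u=(1-t)\Phi(x^*)+t\Phi(\bar x)$. By convexity,

$$\tilde f(\hat u)\le f^*+\varepsilon,\qquad\tilde h(\hat u)=0,\qquad\tilde g(\hat u)\le0,\qquad\underline{\tilde g}(\hat u)\le-t/\Lambda .$$

Define $V(x)=\Phi'(x)^\dagger(\hat u-\Phi(x))$, where $\dagger$ denotes the pseudoinverse. Then

$$\Phi(x+sV(x))=(1-s)\Phi(x)+s\hat u+O(s^2).$$

Convexity now gives (17), with $\hat f=f^*+\varepsilon$ and with $t/\Lambda$ in place of $1/\Lambda$. So Assumption B holds with a constant $\tilde\Lambda$ polynomial in $n\Lambda/\varepsilon$, which we take large enough that $\|V\|\le\tilde\Lambda/2$.

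The field $V$ is determined by the coefficients of $\Phi-\hat u$. There are at most $D$ of them, and they are polynomially bounded. Near their true values, $V(x)$ is a Lipschitz function of these coefficients, uniformly on $\Omega$ and with a polynomial constant.

Take a grid of coefficients with inverse polynomial spacing. To each grid point associate the corresponding field divided by $\tilde\Lambda$, replaced by zero wherever its norm exceeds one. This family satisfies the first case of Theorem 3, with $\log|\Theta|=O(D\log(n\Lambda/\varepsilon))$. The conclusion follows from (19). □

If $\Phi$ also has a polynomial inverse of degree at most $q$, the field in this proof is a polynomial of degree at most $q^2$. The second case of Theorem 3 then applies, with $\Gamma$ polynomial in $n$ and in the size of the coefficients of $\Phi$ and $\Phi^{-1}$. An example is $\Phi(x',x'')=(x',\,x''-p(x'))$, with $p$ an unknown quadratic map, written in unknown orthonormal coordinates. Thus nonsmooth Rosenbrock-type valleys of this form are minimized in time polylogarithmic in their steepness and in the inverse accuracy.

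## 6 A lower bound

We now show that the description length in Theorem 1 cannot be dispensed with.

**Theorem 4.** *Let $J\ge2$ and $n\ge1+8\ln(2J)$. There are a family of fields indexed by a set $\Theta$ with $\log_2|\Theta|=(n-1)J$, and Lipschitz functions $F_\theta$, with the following properties.*

- *Each $F_\theta$ satisfies Assumption* A *with the field $V_\theta$ and with common data $x^0$, $F_0$, $F_*$, $T=O(J)$ and $1/\delta=O(J)$.*
- *Every randomized method that makes fewer than $J$ evaluations succeeds with probability at most $1/2$ on some $F_\theta$.*

*Proof.* Let $\theta=(a_1,\dots,a_J)$, where the $a_i$ are vertices of the cube $\{\pm(n-1)^{-1/2}\}^{n-1}$. Let $a(s)$ be the piecewise linear curve with $a(0)=0$ and $a(i)=a_i$, constant outside $[0,J]$. Its speed is at most $2$. For $x=(s,y)$, define

$$\varphi(s,y)=(J+2)\big(16\|y-a(s)\|-2\big),\qquad F_\theta=8\min\{2,\max\{-s,\varphi\}\}.$$

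Put $x^0=0$, $F_0=8$, $F_*=-8J$ and $V_\theta=(1/4,-3e/4)$. Here $e$ is the unit vector in the direction of $y-a(s)$, or zero if $y=a(s)$.

Let $\delta$ be a small absolute constant divided by $J$. Then $F_\theta\le F_0$ on $B(0,\delta)$. If $x\in\mathcal B$, the truncation at $2$ is inactive on $B(x,\delta)$. Along any $v$ with $\|v-V_\theta(x)\|\le\delta$, the term $-8s$ decreases at rate at least one.

If $\varphi$ attains the maximum somewhere in this ball, then $\varphi>-J-2$ on the whole ball, that is, $\|y-a(s)\|>1/16$. The rate of change of $\|y-a(s)\|$ along $v$ is then at most $-3/4+2/4+O(\delta)$, so $8\varphi$ also decreases at rate at least one. This proves the first property.

Now draw $\theta$ uniformly and fix the random choices of the method. Consider a modified oracle that answers the $i$-th query $(s,y)$ truthfully if $s\le i$, and answers $16$ otherwise. With this oracle, the $i$-th query depends only on $a_1,\dots,a_{i-1}$, and the first $J-1$ answers exceed $F_*$.

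An answer can be wrong only if $s>i$ and $\|y-a(s)\|<3/16$. In that case $a(s)$ is a convex combination of at most two of $a_i,\dots,a_J$, one of which has weight at least $1/2$. Given the other, this vertex must lie in a fixed ball of radius $3/8$. Two vertices in such a ball differ in fewer than a quarter of their coordinates. By Hoeffding's inequality, this event has probability at most $e^{-(n-1)/8}\le1/(2J)$.

Hence, with probability at least $1/2$, the first $J-1$ answers are all correct and the method does not succeed. Averaging over its random choices completes the proof. □

Taking $J$ exponential in $n$ shows that the existence of a descent field alone gives no polynomial bound. For the families of Theorem 4, the bound of Theorem 1 is optimal up to a factor polynomial in $n$.

## 7 Final remarks

We have bounded the cost of derivative-free minimization by the description length of a descent field. Smoothness of the objective function plays no role in this bound. The width of the valleys, the aperture of the feasible cones and the penalty parameter enter only through logarithms. For the programs of Section 5, this makes the globally solved subproblems of [4] affordable in evaluations, and it gives quantitative support to the view expressed in [8] that Augmented Lagrangian methods do not depend on derivatives. It does not show that multiplier updates help, since one subproblem with a large penalty parameter already suffices.

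The results have three main limitations. The algorithms use exact function values. The strict decrease in (3) excludes piecewise constant functions, such as the simulated areas in [8]. Finally, polynomial running time has been proved only for polynomial fields, and neither algorithm is proposed as a practical solver in its present form. It remains open which nonlinear families of fields admit polynomial running time, and how far the factor $n^3$ in Theorem 1 can be reduced.
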